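# The efficiency limit of trans-dimensional samplers, and non-reversible jump algorithms that attain it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-reversible jump (NRJ) algorithms (Gagnon and Doucet, 2021) improve on reversible jump algorithms for nested models by keeping a direction of travel. We ask how much *any* algorithm can gain from a given collection of Metropolis–Hastings moves. A competitor may choose its moves adaptively, remember its whole history and process its output in any way, provided that in the long run it allocates its effort as the reversible sampler does. Assuming only a spectral gap, we find the exact local minimax value of the asymptotic variance. When the moves come in two opposite directions and only their outcomes are observed, this value equals the asymptotic variance of NRJ, which is therefore optimal. When acceptance ratios are also observed, the limit can be much lower. We give a non-reversible sampler whose plain ergodic averages come arbitrarily close to it. This sampler leaves the target exactly invariant and does not require the models to be nested. Its variance is quadratic in the amplitude of the noise in the acceptance ratio, and it vanishes for ideal proposals.

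## 1 Introduction

Reversible jump (RJ) algorithms (Green, 1995) sample from a joint posterior $\pi$ of a model indicator $k$ and parameters $\mathbf x_k$. An iteration selects a type of move at random, generates a proposal and accepts it with probability $1\wedge r$, where $r$ is Green's ratio. For nested models, Gagnon and Doucet (2021) replace the random choice between $k-1$ and $k+1$ with a direction that is reversed only at rejections. The resulting NRJ algorithm is a lifted chain in the sense of Chen et al. (1999) and Diaconis et al. (2000), and its asymptotic variance never exceeds that of the symmetric RJ. Gagnon and Doucet observe that the gain shrinks when $r$ is a noisy version of $\pi(k')/\pi(k)$. They leave the treatment of non-nested models open.

Existing theory compares lifted samplers with particular rivals (Andrieu and Livingstone, 2021; Gagnon and Maire, 2024), or bounds their mixing times (Chen et al., 1999; Hildebrand and Lange, 2026). It does not say whether a better rule for choosing directions could reduce the variance further, nor whether the loss caused by noise is avoidable. Our objective is to answer these questions by optimising over all algorithms that use the same moves. There are three main results.

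1. **A limit.** No algorithm has a local asymptotic risk below an explicit quantity $V^*(f)$, defined through Barker's kernel (Theorem 1).
2. **NRJ is optimal.** If only the outcomes of the moves are observed, then $V^*(f)$ is exactly the asymptotic variance of NRJ, for all bounded $f$ at once (Theorem 2). One bit of memory and a plain average do as well as unlimited memory and arbitrary post-processing.
3. **The limit is sharp on any model space.** If the ratios are observed, a *gated jump* algorithm approaches $V^*(f)$ (Theorems 3 and 4). It needs no order on the models.

The statistical viewpoint comes from Greenwood et al. (1998), Greenwood and Wefelmeyer (1999) and Kong et al. (2003). These authors fix how the samples are generated and optimise over estimators, while we also optimise over samplers. The gates adapt a mechanism from self-repelling walks (Tóth, 1995) and from the discrete Hamiltonian dynamics of Barboni et al. (2026). Our upper bounds use the forward–backward martingale decomposition of Lyons and Zheng (1988).

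Section 2 defines the competitors and states the lower bound. Section 3 treats NRJ, and Section 4 presents the gated algorithm. In Section 5 we compute the limit for posterior model probabilities and quantify the cost of noise. Section 6 discusses implementation and limitations. The proofs are gathered in Section 7.

## 2 The efficiency limit

### 2.1 Moves and sampling schemes

Let $\pi$ be a distribution on a standard Borel space $\mathsf X$. In model selection, $x=(k,\mathbf x_k)$. The move types, which we call *directions*, form a finite set $\mathcal V$, and RJ selects direction $\nu$ with probability $g(x,\nu)$. Write $z=(x,\nu)$ and $\mu(dx,\nu)=\pi(dx)g(x,\nu)$.

A *move* $\omega$ records its origin $z=z(\omega)$ and all the auxiliary variables used to make a proposal. Moves form a standard Borel space $\Omega$, equipped with an involution $\omega\mapsto\bar\omega$ giving the reverse move. The destination of $\omega$ is $z'=z(\bar\omega)$, that is, the proposed state together with the direction leading back. For each $z$ there is a *null move* $\varnothing_z$, which has origin $z$ and is its own reverse. It represents a failed attempt, such as proposing a model that does not exist.

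Let $Q(z,d\omega)$ be the law of the move proposed from $z$, and put $m=\mu Q$. It is convenient to encode the ratio through Barker's (1965) acceptance probability $\beta=r/(1+r)$, which satisfies

$$
\beta(\omega)+\beta(\bar\omega)=1,\qquad \text{the measure }\beta m\text{ is invariant under }\omega\mapsto\bar\omega. \tag{1}
$$

We fix $\Omega$, $g$ and $\beta$, and call any pair $(\pi,Q)$ satisfying (1) a *problem*. Annealed proposals (Karagiannis and Andrieu, 2013) are covered by including the whole path in $\omega$. A reversible parameter update is one more direction.

We want to estimate $\pi f$, for a bounded function $f$ on $\mathsf X$. A *scheme* is a sequence of randomised algorithms indexed by a budget $n$. The $n$-th algorithm receives one draw from $\pi$ and makes $N\le Cn$ *calls*, where $C$ is a constant. At call $j$ it chooses any point $Z_j$, using everything seen so far, and receives a move $\omega_j\sim Q(Z_j,\cdot)$. It decides when to stop and returns an estimate $\hat f_n$. It knows $f$, $g$ and $\beta$, and has unlimited memory and computing power.

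The neighbourhood $\mathcal N_\epsilon$ of $(\pi,Q)$ consists of the problems $(\pi',Q')$ such that

- $(1-\epsilon)\pi\le\pi'\le(1+\epsilon)\pi$;
- $(1-\epsilon)Q(z,\cdot)\le Q'(z,\cdot)\le(1+\epsilon)Q(z,\cdot)$ outside the null moves, for all $z$.

A scheme has *load* $L$ if, for each problem in some neighbourhood and each bounded $\varphi\ge0$,

$$
\limsup_{n\to\infty}\frac1n\,\mathbb E'\sum_{j\le N}\varphi(Z_j)\le L\,\mu'(\varphi). \tag{2}
$$

Primes refer to the problem $(\pi',Q')$. Any sampler making $n$ calls whose points $Z_j$ obey the law of large numbers for $\mu$ has unit load, whether or not it is Markovian. If only the states obey the law of large numbers for $\pi$, the load is at most $1/\inf g$.

We measure performance by the local asymptotic risk

$$
\mathcal R(f)=\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup_{(\pi',Q')\in\mathcal N_\epsilon} n\,\mathbb E'(\hat f_n-\pi'f)^2. \tag{3}
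$$

A scheme may be designed with full knowledge of $(\pi,Q)$. The supremum prevents it from simply printing the answer.

### 2.2 The lower bound

Unless stated otherwise, inner products and norms are those of $L^2(\mu)$, and $\bar f=f-\pi f$. Define

$$
Bu(z)=u(z)+\int Q(z,d\omega)\,\beta(\omega)\{u(z')-u(z)\},\qquad \Pi u(x)=\sum_\nu g(x,\nu)u(x,\nu).
$$

The kernel $B$ is $\mu$-reversible, and $\Pi$ is the orthogonal projection onto $L^2(\pi)$. The kernel $P_{\rm B}=\Pi B\Pi$ is RJ with Barker's acceptance probability.

**Assumption 1.** There is $\gamma\in(0,1]$ such that $\langle h,(I-B)h\rangle\ge\gamma\operatorname{Var}_\pi(h)$ for all $h\in L^2(\pi)$.

Since $\beta\le1\wedge r\le2\beta$, this says that the usual kernel $P_{\rm RJ}$ has a right spectral gap. Set

$$
V^*(f)=\inf\big\{\langle u,B(I-B)u\rangle:\ u\in L^2(\mu),\ \Pi(I-B)u=\bar f\big\}. \tag{4}
$$

The constraint is satisfied by $u=(I-P_{\rm B})^{-1}\bar f$, so $V^*(f)$ is finite.

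**Theorem 1 (Efficiency limit).** *Under Assumption 1, every scheme with load $L$ satisfies $\mathcal R(f)\ge V^*(f)/L$.*

Write $\operatorname{var}(f,P)=\limsup_n n^{-1}\operatorname{Var}\sum_{j<n}f(X_j)$ for a stationary chain with kernel $P$. An ordinary Metropolis–Hastings algorithm has a single direction, and in that case (4) is explicit.

**Corollary 1.** *Under Assumption 1, if $\mathcal V$ is a singleton, then*

$$
V^*(f)=\tfrac12\{\operatorname{var}(f,P_{\rm B})-\operatorname{Var}_\pi f\},\qquad \operatorname{var}(f,P_{\rm RJ})\le2V^*(f)+\operatorname{Var}_\pi f .
$$

Without control over the direction of its proposals, no unit-load algorithm therefore gains much more than a factor of 2 over a slowly mixing Metropolis–Hastings chain. In this special case, $V^*(f)$ coincides with the variance that Delmas and Jourdain (2009, Theorem 3.4) obtain for Barker's chain with the best waste-recycling control variate. Theorem 1 shows that no other sampler or estimator improves on it.

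## 3 Optimality of NRJ

Let $\mathcal V=\{-1,1\}$ and $g=1/2$. Let $T_{-1}$ and $T_1$ be sub-stochastic kernels such that

$$
\pi(dx)T_1(x,dy)=\pi(dy)T_{-1}(y,dx). \tag{5}
$$

From $(x,\nu)$, NRJ goes to $(y,\nu)$ with probability $T_\nu(x,dy)$, and otherwise to $(x,-\nu)$. The corresponding RJ redraws $\nu$ at each iteration. The algorithms of Gagnon and Doucet have this form when their parameter updates are reversible: $T_\nu$ is the mixture of a parameter update and an accepted switch from $k$ to $k+\nu$.

Suppose that a scheme can run these kernels from any point, and observes either the new state or a rejection. In the language of Section 2, a move is then a triple $(x,\nu,y)$ with reverse $(y,-\nu,x)$, a rejection is a null move, and $\beta\equiv1/2$. Condition (1) becomes (5).

Let $M(z,\cdot)$ be the law of the destination of a move from $z$. Then $B=(I+M)/2$, and $P_{\rm NRJ}$ is the reversible kernel $M$ followed by a reversal of $\nu$, as in Andrieu and Livingstone (2021).

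**Theorem 2 (Optimality of NRJ).** *Under Assumption 1, for every bounded $f$,*

$$
\operatorname{var}(f,P_{\rm NRJ})=\inf\big\{\langle v,(I-M^2)v\rangle:\ \Pi(I-M)v=\bar f\big\}=V^*(f). \tag{6}
$$

*The ergodic average of NRJ started from $\mu$ has unit load, and its local risk equals (6). Consequently, it minimises $\mathcal R(f)$ among all schemes with unit load.*

Nothing is assumed about the shape of the target or the quality of the proposals beyond Assumption 1. A competitor that visits states according to $\pi$, but uses the two directions unevenly, has load at most 2. It can therefore gain at most a factor of 2.

Formula (6) also explains what lifting does. The constraint says that $(I-M)v=\bar f+c$, where $c$ is odd in $\nu$, and the objective is the asymptotic variance of $\bar f+c$ under $M$. NRJ thus applies the best odd control variate without ever computing it.

The competitors in Theorem 2 rely on (5) alone. Those that read the ratio $r$, or that treat parameter updates as a separate move, fall under Theorem 1 with a different $\beta$ or $\mathcal V$. Their limit can be lower, and we now show how to reach it.

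## 4 Towards the limit on any model space

### 4.1 The gated jump algorithm

We return to the general setting of Section 2. The algorithm holds one proposal at a time. For each pair of neighbouring models, it keeps a running balance of the acceptance probabilities seen on the two sides. It permits a switch only from the side that is ahead.

Fix a finite partition $\mathcal P$ of $\mathsf X$, the default being the partition into models. A *cell* is a set $A\times\{\nu\}$ with $A\in\mathcal P$. A *gate* $i$ consists of a function $\varphi_i$ and a transition kernel $G_i$ on $\Omega$. There are two kinds. In both, each unordered pair is listed once, in an arbitrary order.

- **Move gates.** For a pair of distinct cells $C,C'$, set
$$\varphi_i(\omega)=\beta(\omega)\big(\mathbf 1\{z\in C,z'\in C'\}-\mathbf 1\{z\in C',z'\in C\}\big).$$
The kernel $G_i$ accepts the proposal, replacing $\omega$ with $\bar\omega$.
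- **Direction gates.** For $A\in\mathcal P$ and a pair of distinct directions $\nu_1,\nu_2$, set
$$\varphi_i(\omega)=\mathbf 1\{x\in A\}\big(g(x,\nu_2)\mathbf 1\{\nu=\nu_1\}-g(x,\nu_1)\mathbf 1\{\nu=\nu_2\}\big),$$
where $(x,\nu)=z(\omega)$. The kernel $G_i$ draws a new move from $x$ in the other direction of the pair.

The state of the algorithm consists of a move $\omega$, a balance $D_i\in\mathbb R$ for each gate, and a clock $s\in[0,1)$. Its inputs are a speed $\delta\in(0,1]$ and an $m$-reversible kernel $S$. Typically, $S$ updates the parameters and draws a new proposal.

---

**Algorithm 1: Gated jump**

1. Keep $\omega$ fixed, and let $ds/dt=1$ and $dD_i/dt=\delta\varphi_i(\omega)$. Gate $i$ is *open* when $\varphi_i(\omega)D_i>0$. While open, it fires at rate $\delta|\varphi_i(\omega)|$.

2. (a) If gate $i$ fires, replace $\omega$ with a draw from $G_i(\omega,\cdot)$ and draw $s\sim\mathcal U(0,1)$.

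   (b) If $s$ reaches 1, which we call a *tick*, replace $\omega$ with a draw from $S(\omega,\cdot)$ and set $s=0$.

3. Return to Step 1 until time $H$. Output $\hat f_H=H^{-1}\int_0^Hf(X(t))\,dt$, where $X(t)$ is the state at the origin of $\omega(t)$.

---

On a finite space, Step 1 is the dynamics of Barboni et al. (2026, Corollary 2.2) with Laplace momenta, one for each gate. Here it is driven by a single random proposal. We add the clock, and redraw it at each firing, in order to obtain the sharp constant in the variance.

**Proposition 1 (Invariance).** *Let $\omega(0)\sim m$, let each $D_i(0)$ have density $e^{-|d|}/2$, and let $s(0)\sim\mathcal U(0,1)$, all independently. Then Algorithm 1 is stationary, so that $X(t)\sim\pi$. Moreover, the reversed path*

$$
\big(\omega(H-t),\,-D(H-t),\,1-s(H-t)\big)_{0\le t\le H}
$$

*has the same law as the original path, including the types of its events.*

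### 4.2 Error bound and attainment of the limit

The balances do not drift, so the time average of each $\varphi_i$ is of order $1/H$. Every linear combination of the $\varphi_i$ therefore acts as a control variate.

**Theorem 3 (Finite-time error).** *Let $F=\bar f+\sum_ic_i\varphi_i$ for any real vector $c$, and suppose that $F=(I-S)v$ with $v\in L^2(m)$. At stationarity, for all $H>0$,*

$$
\big\{\mathbb E(\hat f_H-\pi f)^2\big\}^{1/2}\le\left\{\frac{\langle v,(I-S^2)v\rangle_m+\delta\, m(F^2)/3}{H}\right\}^{1/2}+\frac{m(F^2)^{1/2}+3|c|_2/\delta}{H}. \tag{7}
$$

The vector $c$ appears only in the analysis. To approach $V^*(f)$, we use the following kernel $S_\delta$. With probability $1-\delta$, it draws a new move from the current origin. Otherwise, it updates $x$ with $P_{\rm B}$, then draws a direction from $g$ and a move from $Q$.

**Theorem 4 (Attainment).** *Suppose that Assumption 1 holds. Let $\mathcal P_1,\mathcal P_2,\ldots$ be successively finer finite partitions that generate the $\sigma$-field of $\mathsf X$. Run Algorithm 1 from stationarity with $\mathcal P_\ell$, $S_\delta$ and $H=n/(1+3\delta/2)$, returning 0 if more than $20n$ calls are needed. This scheme has unit load, and its local risk satisfies*

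$$
\limsup_{\ell\to\infty}\mathcal R_\ell(f)\le(1+3\delta/2)(1+\delta/3)\,V^*(f)
$$

*for every bounded $f$. Hence the infimum of $\mathcal R(f)$ over all unit-load schemes is exactly $V^*(f)$.*

## 5 About the cost of noise

### 5.1 General model spaces

For posterior model probabilities, the default partition already gives an explicit guarantee. Let the models form a finite connected graph on a set $\mathcal K$. The directions at $k$ are its neighbours $k'$, selected with probabilities $g(k,k')>0$. Any remaining probability goes to a direction that produces null moves. Define

$$
\mu_{kk'}=\pi(k)g(k,k'),\qquad b_{kk'}=m\big(\beta\,\mathbf 1\{\omega\text{ goes from }k\text{ to }k'\}\big),\qquad \rho_{kk'}=\frac1{b_{kk'}}-\frac1{\mu_{kk'}}-\frac1{\mu_{k'k}}.
$$

By (1), $b_{kk'}=b_{k'k}$, and we assume that these numbers are positive. The quantity $\rho_{kk'}\ge0$ is the asymptotic variance of the optimal bridge sampling estimator of a log Bayes factor (Bennett, 1976; Meng and Wong, 1996). Bartolucci et al. (2006) use bridge sampling to post-process RJ output.

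For $f$ depending only on $k$, let

$$
V_0(f)=\min\Big\{\sum_{\text{edges }\{k,k'\}}\rho_{kk'}\theta_{kk'}^2:\ \ \theta_{kk'}=-\theta_{k'k},\ \ \sum_{k'}\theta_{kk'}=\pi(k)\bar f(k)\Big\}. \tag{8}
$$

**Corollary 2.** *Let $\mathcal P$ be the partition into models. Let $S$ update $\mathbf x_k$ with a $\pi(\cdot\mid k)$-reversible kernel having right spectral gap at least $\gamma_0\in(0,1]$, and then draw a new move in the same direction. At stationarity,*

$$
\big\{\mathbb E(\hat f_H-\pi f)^2\big\}^{1/2}\le\Big\{\Big(\frac2{\gamma_0}-1+\frac\delta3\Big)\frac{V_0(f)}H\Big\}^{1/2}+\frac{C_f}{\delta H},
$$

*where $C_f$ does not depend on $\delta$ or $H$. If the proposals are ideal, meaning that $r$ depends only on $(k,k')$, then $V_0(f)=0$ and the error is $O(1/H)$.*

Self-repelling walks are known to reduce variance sharply on finite spaces when the transition probabilities are available (Doshi et al., 2023; Ding and Anantharam, 2026). Corollary 2 allows noisy ratios and imperfect parameter updates. The next result shows that its leading term cannot be removed in general.

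### 5.2 Nested models

We say that the parameters are *refreshed* if each attempted switch starts from an independent draw of $\mathbf x_k$ from $\pi(\cdot\mid k)$. We then regard this draw as part of the move, so that $\mathsf X=\mathcal K$.

For nested models $1,\ldots,\mathrm K_{\max}$ with $g=1/2$, let $r_k$ be the ratio of a move from $k$ to $k+1$. Put

$$
a_k=\pi(k)\,\mathbb E[1\wedge r_k],\qquad b_k=\pi(k)\,\mathbb E\Big[\frac{r_k}{1+r_k}\Big],\qquad\theta_k=\sum_{j\le k}\pi(j)\bar f(j).
$$

**Proposition 2 (Explicit variances).** *With refreshed parameters, the limit for schemes that read the ratios is $V^*(f)=V_0(f)$ on any model graph. For nested models,*

$$
\begin{aligned}
\operatorname{var}(f,P_{\rm RJ})&=4\sum_{k<\mathrm K_{\max}}\frac{\theta_k^2}{a_k}-\operatorname{Var}_\pi f,\\
\operatorname{var}(f,P_{\rm NRJ})&=2\sum_{k<\mathrm K_{\max}}\theta_k^2\Big(\frac2{a_k}-\frac1{\pi(k)}-\frac1{\pi(k+1)}\Big),\\
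V^*(f)&=2\sum_{k<\mathrm K_{\max}}\theta_k^2\Big(\frac1{b_k}-\frac1{\pi(k)}-\frac1{\pi(k+1)}\Big).
\end{aligned}
$$

For ideal NRJ, the second formula reads $2\sum_k\theta_k^2\,|1/\pi(k+1)-1/\pi(k)|$. Take $f(k)=k$ and $\pi(k)\propto2^{-|k-6|}$ on 11 models. The effective sample size per iteration is then $0.208$, in agreement with the value $0.21$ found by simulation in Section 5.1 of Gagnon and Doucet (2021).

The flat target isolates the effect of noise. Let $\pi(k)$ be uniform, let $f(k)=k$, and suppose that $\log r\sim\mathcal N(-\sigma^2/2,\sigma^2)$ for all switches, with $\sigma>0$. Write $\bar\alpha=\mathbb E[1\wedge r]$, $\bar\beta=\mathbb E[r/(1+r)]$ and $\kappa=(\mathrm K_{\max}^2+1)/10$.

**Corollary 3.** *With refreshed parameters, the asymptotic variances divided by $\operatorname{Var}_\pi f$ are as follows.*

| Algorithm | Exact value | Leading term as $\sigma\to0$ |
|---|---|---|
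| RJ | $4\kappa/\bar\alpha-1$ | $4\kappa-1$ |
| NRJ | $4\kappa(1/\bar\alpha-1)$ | $4\kappa\sigma/\sqrt{2\pi}$ |
| Limit $V^*$ | $2\kappa(1/\bar\beta-2)$ | $\kappa\sigma^2$ |

*Moreover, every scheme making at most $n$ calls, with no condition on its load, satisfies*

$$
\mathcal R(f)/\operatorname{Var}_\pi f\ge(1/\bar\beta-2)(\mathrm K_{\max}^2-1)/6 .
$$

At a fixed noise level, no scheme escapes the diffusive order $\mathrm K_{\max}^2$. Lifting multiplies this cost by a factor of order $\sigma$. Gating multiplies it by a factor of order $\sigma^2$, which is the best possible.

## 6 Discussion

We have determined how small the asymptotic variance can be made with a given set of moves. For nested models, improving on NRJ requires information beyond (5), or a different allocation of effort. The acceptance ratio supplies such information, and Algorithm 1 makes asymptotically full use of it on any model space.

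### 6.1 Implementation aspects

Algorithm 1 can be simulated exactly because its rates are piecewise constant. At any time, at most one move balance and $|\mathcal V|-1$ direction balances are changing. A balance need not be stored before its first use, when it can be drawn from the Laplace distribution.

The second term in (7) grows as $\delta$ decreases, and it can grow with the number of gates. A gain should therefore be expected only when the relevant gates are visited many times. Theorem 4 establishes the value of the limit, whereas Corollary 2 concerns the version one would run. Our bounds hold at stationarity. An initial law with density at most $W$ with respect to the stationary one multiplies the bound on the mean squared error by at most $W$.

### 6.2 Possible directions for future research

Theorem 1 concerns algorithms that access the problem through its moves and their ratios. It does not restrict methods that use gradients, evaluate the proposal density separately, or integrate against it. Our results also concern long runs and do not give mixing times.

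For very large model spaces, one could let many edges share a gate. Proposition 1 and Theorem 3 hold for any finite family of gates satisfying (12) below, so the open question is how to choose a small family that makes (7) small.

## 7 Supplementary material

### 7.1 Proofs for Section 2

We call a function $\psi$ on $\Omega$ *symmetric* if $\psi(\bar\omega)=\psi(\omega)$. Functions of $z$ are viewed as functions of $\omega$ through its origin.

**Lemma 1.** *For $u\in L^2(\mu)$, the function $\psi_u=(1-\beta)u(z)+\beta u(z')$ is symmetric, with $Q\psi_u=Bu$ and $m(\psi_u^2)=\langle u,Bu\rangle$. In particular, $0\le B\le I$ and*

$$
m\{(\psi_u-Bu)^2\}=\langle u,B(I-B)u\rangle .
$$

*Proof.* The first two claims follow from the definitions. Let $\Delta=u(z')-u(z)$, so that

$$
\psi_u^2=(1-\beta)u(z)^2+\beta u(z')^2-\beta(1-\beta)\Delta^2 .
$$

By (1), the first two terms together integrate to $\|u\|^2$. Also by (1), $m\{\beta(1-\beta)\Delta^2\}=m(\beta^2\Delta^2)$. Both sides of this equality are therefore equal to $m(\beta\Delta^2)/2=\langle u,(I-B)u\rangle$. This gives $m(\psi_u^2)=\langle u,Bu\rangle$. Subtracting $\|Bu\|^2$ gives the last claim. ∎

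We record two facts about problems in $\mathcal N_\epsilon$, for $\epsilon\le1/5$:

$$
\text{Assumption 1 holds with constant }\gamma/2,\qquad |Q'F-QF|\le2\epsilon\sup|F|\ \text{ for bounded }F. \tag{9}
$$

For the first, null moves do not contribute to $m(\beta\Delta^2)/2$. This form is thus multiplied by at least $(1-\epsilon)^2$, while variances are multiplied by at most $1+\epsilon$. The second follows from the definition of $\mathcal N_\epsilon$.

**Lemma 2.** *Let $(\pi,Q_0)\in\mathcal N_{\epsilon/2}$ and $m_0=\mu Q_0$. Let $\psi$ be bounded and symmetric, with $Q_0\psi(x,\nu)=h(x)$ for all $(x,\nu)$, $\pi h=0$ and $m_0\{(\psi-h)^2\}>0$. If a scheme satisfies (2) on $\mathcal N_\epsilon$, then*

$$
\liminf_{n\to\infty}\ \sup_{\mathcal N_\epsilon}\ n\,\mathbb E'(\hat f_n-\pi'f)^2\ge\frac{\langle f,h\rangle^2}{L\,m_0\{(\psi-h)^2\}} .
$$

*For any scheme with $N\le n$, the same bound holds with denominator $\sup_zQ_0\{(\psi-h)^2\}(z)$.*

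*Proof.* For $|t|\le t_0$, with $t_0$ small, put

$$
\pi_t=(1+th)\pi,\qquad Q_t(z,d\omega)=\frac{1+t\psi(\omega)}{1+th(x)}\,Q_0(z,d\omega).
$$

These are probability measures, and $m_t=(1+t\psi)m_0$. Since $\psi$ is symmetric, (1) holds with the same $\beta$. Hence $(\pi_t,Q_t)\in\mathcal N_\epsilon$ when $t_0$ is small enough, and $\pi_tf=\pi f+t\langle f,h\rangle$.

The data consist of the scheme's random numbers, the initial draw $X_0$ and $\omega_1,\ldots,\omega_N$. The rules for choosing calls and stopping do not involve $t$. The density of the data with respect to their law at $t=0$ is therefore

$$
(1+th(X_0))\prod_{j\le N}\frac{1+t\psi(\omega_j)}{1+th(Z_j)} .
$$

For each $n$ it is smooth in $t$, with bounded logarithmic derivative. Call $j$ contributes $\ell_t(\omega_j)$ to the score, where

$$
\ell_t=\frac{\psi-h}{(1+t\psi)(1+th)},\qquad Q_t\ell_t=0 .
$$

These contributions are martingale differences, so the Fisher information is

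$$
I_n(t)=O(1)+\mathbb E_t\sum_{j\le N}(Q_t\ell_t^2)(Z_j).
$$

Thus $I_n(t)/n$ is bounded uniformly in $n$ and $t$, and (2) gives $\limsup_nI_n(t)/n\le L\,m_t(\ell_t^2)$.

Let $p$ be a smooth density on $[-t_0,t_0]$ that vanishes at the endpoints and has $I(p)=\int (p')^2/p<\infty$. The van Trees inequality (Gill and Levit, 1995) states that

$$
\int\mathbb E_t(\hat f_n-\pi_tf)^2\,p(t)\,dt\ge\frac{\langle f,h\rangle^2}{\int I_n(t)p(t)\,dt+I(p)} .
$$

Multiply by $n$, apply the reverse Fatou lemma, and then let $t_0\to0$. This proves the first claim. For the second, use instead $I_n(t)\le O(1)+n\sup_z(Q_t\ell_t^2)(z)$. ∎

**Proof of Theorem 1.** We may assume $\bar f\ne0$. Fix a small $\epsilon$ and let $\eta=\epsilon/2$. Let $Q_0(z,\cdot)$ return $\varnothing_z$ with probability $\eta$, and otherwise draw from $Q(z,\cdot)$. Its Barker kernel is $B_0=\eta I+(1-\eta)B\ge\eta I$.

The operator $Y=B_0^{-1}-I$ is bounded and self-adjoint, vanishes on constants, and satisfies $Y\ge I-B_0=(1-\eta)(I-B)$. By Assumption 1, $\Pi Y\Pi$ is invertible on the centred functions in $L^2(\pi)$. Let $h$ be the centred solution of $\Pi Yh=\bar f$, and put $u=B_0^{-1}h$. Then $\Pi(I-B_0)u=\bar f$ and

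$$
W:=\langle u,B_0(I-B_0)u\rangle=\langle h,Yh\rangle=\langle f,h\rangle>0 .
$$

The function $(1-\eta)u$ is feasible in (4), and $(1-\eta)^2B(I-B)\le B_0(I-B_0)$. Hence $W\ge V^*(f)$.

It remains to approximate $\psi_u$ by functions to which Lemma 2 applies. Choose bounded $u_j\to u$ in $L^2(\mu)$ and bounded centred $h_j\to h$ in $L^2(\pi)$. Define

$$
\psi_j(\omega)=\psi_{u_j}(\omega)+\mathbf 1\{\omega=\varnothing_z\}\,\frac{(h_j-B_0u_j)(z)}{Q_0(z,\{\varnothing_z\})} .
$$

This function is bounded and symmetric, and $Q_0\psi_j=h_j$ everywhere. The second term has $L^2(m_0)$-norm at most $\eta^{-1/2}\|h_j-B_0u_j\|$, which tends to 0. Lemma 1 applied to $Q_0$ then gives $m_0\{(\psi_j-h_j)^2\}\to W$. Since also $\langle f,h_j\rangle\to W$, the bounds of Lemma 2 tend to $W/L\ge V^*(f)/L$. This holds for every small $\epsilon$. ∎

**Proof of Corollary 1.** Here $\Pi=I$, so the constraint forces $u=(I-B)^{-1}\bar f$ up to a constant. Thus $V^*(f)=\langle\bar f,B(I-B)^{-1}\bar f\rangle$, whereas $\operatorname{var}(f,P_{\rm B})=\langle\bar f,(I+B)(I-B)^{-1}\bar f\rangle$. This proves the identity. Finally, $\beta\le1\wedge r$ implies $\operatorname{var}(f,P_{\rm RJ})\le\operatorname{var}(f,P_{\rm B})$ by the Peskun ordering (Tierney, 1998). ∎

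### 7.2 Proof of Theorem 2

Substituting $B=(I+M)/2$ and $u=2v$ in (4) gives the second equality in (6). Denote the common value by $V$.

*Step 1: relaxing the constraint.* For $v\in L^2(\mu)$, put

$$
e_v=\bar f-\Pi(I-M)v,\qquad\Psi(v)=\langle v,(I-M^2)v\rangle^{1/2}+\|e_v\|/\gamma .
$$

The function $e_v$ is centred, and $I-\Pi M\Pi\ge\gamma I$ on centred functions of $x$. Since $I-M=2(I-B)$, (9) shows that this inequality holds throughout $\mathcal N_{1/5}$. Therefore $\tilde v=v+(I-\Pi M\Pi)^{-1}e_v$ is feasible in (6), with

$$
\langle\tilde v,(I-M^2)\tilde v\rangle^{1/2}\le\Psi(v),\qquad\|\tilde v\|\le\|v\|+\Psi(v).
$$

It follows that $V^{1/2}=\inf_v\Psi(v)$. As $\Psi$ is continuous, the infimum may be taken over bounded $v$.

*Step 2: upper bound.* Construct the chain by taking $Z_0\sim\mu$, drawing $Z_j'\sim M(Z_j,\cdot)$, and reversing the direction of $Z_j'$ to obtain $Z_{j+1}$. Let $\Sigma_n=\sum_{j<n}\bar f(Z_j)$. Write $w=(I-M)\tilde v=\bar f+c$, where $c$ is odd in $\nu$. Since $w(Z_j')=(\bar f-c)(Z_{j+1})$,

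$$
\sum_{j<n}\{w(Z_j)+w(Z_j')\}=2\Sigma_n+(\bar f-c)(Z_n)-(\bar f-c)(Z_0).
$$

On the other hand,

$$
w(Z_j)+w(Z_j')=\{\tilde v(Z_j')-M\tilde v(Z_j)\}+\{\tilde v(Z_j)-M\tilde v(Z_j')\}.
$$

The first terms on the right are martingale differences. The second terms are martingale differences in reversed time. Indeed, by the Markov property and the reversibility of $M$, the law of $Z_j$ given $Z_j',Z_{j+1},\ldots$ is $M(Z_j',\cdot)$. Each of these terms has variance $\langle\tilde v,(I-M^2)\tilde v\rangle$. As $\|\bar f-c\|=\|w\|\le2\|\tilde v\|$, the triangle inequality gives

$$
(\mathbb E\Sigma_n^2)^{1/2}\le(\sqrt n+2)\Psi(v)+2\|v\|. \tag{10}
$$

Hence $\operatorname{var}(f,P_{\rm NRJ})\le V$.

Inequality (10) also holds for each problem in $\mathcal N_\epsilon$, $\epsilon\le1/5$, with $\Psi$ and the norm computed in that problem. For a fixed bounded $v$, these quantities converge uniformly to their values at $(\pi,Q)$ as $\epsilon\to0$, by (9). So the local risk of NRJ is at most $V$. Its load is 1 because every $Z_j$ has the stationary law. Theorem 1 then shows that its local risk equals $V$.

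*Step 3: lower bound on the variance.* For $\lambda\in(0,1)$, let $y=(I-\lambda P_{\rm NRJ})^{-1}\bar f$. Expanding in autocovariances gives

$$
V_\lambda:=2\langle\bar f,y\rangle-\|\bar f\|^2=(1-\lambda)^2\sum_{n\ge1}\lambda^{n-1}\,\mathbb E\Sigma_n^2 . \tag{11}
$$

The weights $(1-\lambda)^2n\lambda^{n-1}$ sum to 1, and each tends to 0 as $\lambda\to1$. Therefore $\limsup_{\lambda\to1}V_\lambda\le\operatorname{var}(f,P_{\rm NRJ})$.

Put $v(x,\nu)=y(x,-\nu)$, so that $y=\bar f+\lambda Mv$. Since $\|v\|=\|y\|$ and $\Pi v=\Pi y$, we have

$$
\|v\|^2-\lambda^2\|Mv\|^2=\|y\|^2-\|y-\bar f\|^2=V_\lambda,\qquad e_v=(1-\lambda)\Pi Mv .
$$

The first identity bounds both $\langle v,(I-M^2)v\rangle$ and $(1-\lambda^2)\|Mv\|^2$ by $V_\lambda$. Thus

$$
V^{1/2}\le\Psi(v)\le V_\lambda^{1/2}\Big\{1+\frac1\gamma\Big(\frac{1-\lambda}{1+\lambda}\Big)^{1/2}\Big\}.
$$

Letting $\lambda\to1$ gives $V\le\operatorname{var}(f,P_{\rm NRJ})$. ∎

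### 7.3 Proofs for Section 4

Let $\Gamma_i(d\omega,d\omega')=|\varphi_i(\omega)|\,m(d\omega)\,G_i(\omega,d\omega')$. The gates satisfy

$$
\Gamma_i\text{ is symmetric in }(\omega,\omega'),\qquad\varphi_i(\omega)\varphi_i(\omega')<0\ \ \Gamma_i\text{-a.e.},\qquad\sum_i|\varphi_i|\le2. \tag{12}
$$

For a move gate, the first two properties follow from (1), which also implies that $0<\beta<1$ holds $\beta m$-almost everywhere. For a direction gate, $\Gamma_i$ is the sum of

$$
\int_A\pi(dx)\,g(x,\nu_1)g(x,\nu_2)\,Q((x,\nu_1),d\omega)\,Q((x,\nu_2),d\omega')
$$

and its transpose, which gives both properties. Each kind of gate contributes at most 1 to $\sum_i|\varphi_i|$. Note that (12) implies $m(\varphi_i)=0$.

**Proof of Proposition 1.** The total firing rate is

$$
\Lambda(\omega,D)=\delta\sum_i|\varphi_i(\omega)|\,\mathbf 1\{\varphi_i(\omega)D_i>0\}\le2\delta .
$$

If there are $R$ firings in $[0,H]$, there are at most $H+1+R$ ticks. The process therefore does not explode.

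Fix the number $q$ of events and their types. A path is described by its successive moves $\omega_0,\ldots,\omega_q$, by $D(0)$, and by the clock readings $s_j^-<s_j^+$ at the start and end of the stay in $\omega_j$. These satisfy $\sum_j(s_j^+-s_j^-)=H$. If event $j$ is a tick, then $s_{j-1}^+=1$ and $s_j^-=0$. Call the other readings *free*.

Take Lebesgue measure on $D(0)$ and on all the free readings except $s_q^+$. Up to the normalising constant of the Laplace densities, the law of the path is this measure multiplied by

$$
\exp\Big\{-|D(0)|_1-\int_0^H\Lambda(\omega(t),D(t))\,dt\Big\}\ \mathbf 1\{\text{each firing gate was open}\}\ \ m(d\omega_0)\prod_{j=1}^qL_j(\omega_{j-1},d\omega_j).
$$

Here $L_j=S$ for a tick, and $L_j=\delta|\varphi_i|G_i$ for a firing of gate $i$.

The reversal preserves the equations of motion and maps ticks to ticks. It also preserves each ingredient of this law.

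1. Given the other coordinates, $D(0)\mapsto-D(H)$ is a reflection and a translation. The free readings are permuted and reflected. The omitted reading becomes $s_0^-$, which does not change the measure because the other readings determine $s_q^+-s_0^-$.
2. Each measure $m(d\omega)L_j(\omega,d\omega')$ is symmetric. The product over $j$ can thus be rewritten starting from $m(d\omega_q)$.
3. At a firing of gate $i$, (12) shows that $\varphi_i(\omega_{j-1})D_i>0$ if and only if $\varphi_i(\omega_j)(-D_i)>0$.
4. For almost all $t$, we have $\frac d{dt}|D|_1=\Lambda(\omega,D)-\Lambda(\omega,-D)$. Hence
$$|D(0)|_1+\int_0^H\Lambda(\omega,D)\,dt=|D(H)|_1+\int_0^H\Lambda(\omega,-D)\,dt .$$

The reversed path therefore has the original law. In particular, $(\omega(H),-D(H),1-s(H))$ has the initial distribution. That distribution is invariant under $(D,s)\mapsto(-D,1-s)$ and $H$ is arbitrary, so the process is stationary. ∎

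**Proof of Theorem 3.** We first compute the intensities of the events. Given $\omega$ with $\varphi_i(\omega)\ne0$, gate $i$ is open with probability $1/2$. The pairs of moves before and after its firings thus have intensity $(\delta/2)\Gamma_i$ per unit time.

The moves held just before ticks have intensity $m$. To see this, note that by stationarity the expected number of ticks from a set $E$ during $(0,t]$ is additive in $t$. For small $t$, the event $\{\omega(0)\in E,\ s(0)>1-t\}$ has probability $t\,m(E)$. Firings change the expected count by $O(t^2)$. Indeed, there are $O(t)$ of them on average, and they can remove or create a tick only if the initial clock or a redrawn clock exceeds $1-t$. Additivity then forces the expected count to be exactly $t\,m(E)$.

With the notation of the previous proof, define

$$
U=\sum_{\text{ticks }j}\tfrac12\{v(\omega_j)-Sv(\omega_{j-1})\}+\sum_{\text{firings }j}F(\omega_j)\big(\tfrac12-s_j^-\big).
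$$

Each term has mean zero given the past and the time and type of its event. For firings, this is because $s_j^-$ is a fresh uniform variable. The terms are therefore orthogonal, and

$$
\mathbb EU^2=\frac H4\langle v,(I-S^2)v\rangle_m+\frac H{12}\cdot\frac\delta2\,m\Big(F^2\sum_i|\varphi_i|\Big)\le\frac H4\Big\{\langle v,(I-S^2)v\rangle_m+\frac\delta3m(F^2)\Big\}.
$$

The same functional of the reversed path is

$$
\tilde U=\sum_{\text{ticks }j}\tfrac12\{v(\omega_{j-1})-Sv(\omega_j)\}+\sum_{\text{firings }j}F(\omega_{j-1})\big(s_{j-1}^+-\tfrac12\big).
$$

It has the law of $U$ by Proposition 1. Since $(I-S)v=F$, a tick contributes $\{F(\omega_{j-1})+F(\omega_j)\}/2$ to $U+\tilde U$. Splitting each duration as $(\tfrac12-s_j^-)+(s_j^+-\tfrac12)$, we obtain

$$
\int_0^HF(\omega(t))\,dt=U+\tilde U+F(\omega(0))\big(\tfrac12-s(0)\big)+F(\omega(H))\big(s(H)-\tfrac12\big).
$$

Each of the last two terms has second moment $m(F^2)/12$. Finally,

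$$
\int_0^H\bar f(X(t))\,dt=\int_0^HF(\omega(t))\,dt-\frac1\delta\,c\cdot\{D(H)-D(0)\},
$$

and $c\cdot D(t)$ has second moment $2|c|_2^2$. The triangle inequality gives (7). ∎

**Proof of Theorem 4.** *Load.* By the intensities just computed, ticks make calls with intensity $(1+\delta)\mu$. Direction gates make calls with intensity at most $(\delta/2)\mu$, and move gates make none. Adding the initial call, we obtain (2) with $L=1$.

There are at most $2H+3+3R$ calls, where $R$ is stochastically dominated by a Poisson variable with mean $2\delta H$. The cap of $20n$ calls is thus reached with exponentially small probability, uniformly over problems. As $f$ is bounded, the cap does not affect the risk.

*Risk for fixed coefficients.* We have $S_\delta F=(1-\delta)QF+\delta P_{\rm B}\Pi QF$, so $S_\delta$ is self-adjoint on $L^2(m)$. It annihilates $F-QF$, and $I-S_\delta\ge\delta\gamma I$ on centred functions of $z$. Hence every centred $F$ equals $(I-S_\delta)v$ for some $v$, and

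$$
\langle v,(I-S_\delta^2)v\rangle_m=\langle F,(I+S_\delta)(I-S_\delta)^{-1}F\rangle_m\le m(F^2)+\frac{2\|QF\|^2}{\delta\gamma}.
$$

Now fix $c$. The functions $\varphi_i$ are bounded and are the same for all problems. Apply (7) to each problem in $\mathcal N_\epsilon$, use (9), and let $n\to\infty$ and then $\epsilon\to0$. With $F=\bar f+\sum_ic_i\varphi_i$, this gives

$$
\mathcal R_\ell(f)\le\Big(1+\frac{3\delta}2\Big)\Big\{\Big(1+\frac\delta3\Big)m(F^2)+\frac{4\|QF\|^2}{\delta\gamma}\Big\}. \tag{13}
$$

*Choice of the coefficients.* Let $u$ be feasible in (4), and put $w=(I-B)u$, so that $\Pi w=\bar f$. Consider

$$
F_\infty=\psi_u-Bu=\bar f+(w-\Pi w)+\beta\{u(z')-u(z)\}.
$$

By Lemma 1, $QF_\infty=0$ and $m(F_\infty^2)=\langle u,B(I-B)u\rangle$.

Let $u_\ell$ and $w_\ell$ be the conditional expectations of $u$ and $w$ given the cells of $\mathcal P_\ell$. Define $F_\ell$ by replacing $u$ and $w$ with $u_\ell$ and $w_\ell$ in the last expression for $F_\infty$. Then $F_\ell$ has the required form. The move gate of $(C,C')$ has coefficient $u_\ell(C')-u_\ell(C)$, and the direction gate of $(A,\nu_1,\nu_2)$ has coefficient $w_\ell(A,\nu_1)-w_\ell(A,\nu_2)$.

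Martingale convergence and Lemma 1 give $F_\ell\to F_\infty$ in $L^2(m)$, so $\|QF_\ell\|\to0$. Substitute $F_\ell$ in (13), let $\ell\to\infty$, and take the infimum over $u$. The last assertion follows from Theorem 1 on letting $\delta\to0$, since suitable partitions exist on any standard Borel space. ∎

### 7.4 Proofs for Section 5

**Proof of Corollary 2.** Let $\theta$ be feasible in (8). On moves from $k$ to $k'$, set

$$
F=\frac{\theta_{kk'}}{\mu_{kk'}}-\frac{\theta_{kk'}}{b_{kk'}}\,\beta,
$$

and set $F=0$ on null moves. The first term defines a function $w$ of the cell with $\Pi w=\bar f$. It therefore equals $\bar f$ plus a combination of direction gate functions. The second term is a combination of move gate functions, because $\theta$ is antisymmetric. Also, $F$ has mean zero on each cell.

By (1), the integral of $\beta^2$ over moves from $k'$ to $k$ equals that of $\beta(1-\beta)$ over moves from $k$ to $k'$. The integral of $\beta^2$ over both sets is thus $b_{kk'}$. The edge $\{k,k'\}$ contributes

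$$
\frac{\theta_{kk'}^2}{b_{kk'}^2}\Big(b_{kk'}-\frac{b_{kk'}^2}{\mu_{kk'}}-\frac{b_{kk'}^2}{\mu_{k'k}}\Big)=\rho_{kk'}\theta_{kk'}^2
$$

to $m(F^2)$. The expression in brackets is a weighted sum of the variances of $\beta$ on the two cells. Hence $\rho_{kk'}\ge0$, with equality for ideal proposals, and the minimum in (8) is attained.

Take a minimising $\theta$. On functions with mean zero on each cell, the spectrum of $S$ lies in $[-1,1-\gamma_0]$. So $F=(I-S)v$ with $\langle v,(I-S^2)v\rangle_m\le(2/\gamma_0-1)V_0(f)$, and Theorem 3 applies. ∎

**Proof of Proposition 2.** Assumption 1 holds because the graph is finite and connected. The kernel $B$ only connects $(k,k')$ with $(k',k)$, and the stationary flux between these points is $b_{kk'}$. Given $u$, put $\theta_{kk'}=b_{kk'}\{u(k,k')-u(k',k)\}$. Every antisymmetric $\theta$ arises in this way, and $(I-B)u(k,k')=\theta_{kk'}/\mu_{kk'}$. The constraint in (4) is therefore that in (8), and

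$$
\langle u,B(I-B)u\rangle=\langle u,(I-B)u\rangle-\|(I-B)u\|^2=\sum_{\text{edges}}\rho_{kk'}\theta_{kk'}^2 .
$$

This proves $V^*(f)=V_0(f)$.

For nested models, the constraint forces $\theta_{k,k+1}=\theta_k$. Substituting $\mu_{kk'}=\pi(k)/2$ and $b_{k,k+1}=b_k/2$ gives the third formula. The kernel $(I+M)/2$ of Section 3 has the same structure, with flux $a_k/4$. The same calculation and Theorem 2 give the second formula. Finally, RJ is a birth and death chain with flux $a_k/2$. Thus $\langle\bar f,(I-P_{\rm RJ})^{-1}\bar f\rangle=2\sum_k\theta_k^2/a_k$, which gives the first formula. ∎

**Proof of Corollary 3.** Write $K=\mathrm K_{\max}$. We have $\theta_k=-k(K-k)/(2K)$ and $\operatorname{Var}_\pi f=(K^2-1)/12$, so

$$
K\sum_k\theta_k^2=\frac{K^4-1}{120}=\kappa\operatorname{Var}_\pi f .
$$

The exact values follow from Proposition 2 with $a_k=\bar\alpha/K$ and $b_k=\bar\beta/K$. The leading terms follow from the expansions $\bar\alpha=1-\sigma/\sqrt{2\pi}+O(\sigma^2)$ and $\bar\beta=1/2-\sigma^2/8+O(\sigma^4)$.

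For the last claim, (1) gives $\mathbb E\beta^2=\bar\beta/2$. Hence $\operatorname{Var}\beta=\bar\beta(1-2\bar\beta)/2$, and in particular $\bar\beta<1/2$. On a move from $k$ to $k+\nu$, set

$$
\psi=\bar f(k)+\nu\,\frac{\beta-\bar\beta}{1-2\bar\beta},
$$

and set $\psi=\bar f(k)$ on null moves. Replacing $(k,\nu,\beta)$ with $(k+\nu,-\nu,1-\beta)$ leaves this expression unchanged, so $\psi$ is symmetric. Moreover $Q\psi=\bar f$, and the variance of $\psi$ given $z$ is at most $\bar\beta/\{2(1-2\bar\beta)\}$. The second part of Lemma 2, with $Q_0=Q$, gives

$$
\mathcal R(f)\ge2(1/\bar\beta-2)(\operatorname{Var}_\pi f)^2,
$$

which is the stated bound. ∎
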